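# Non-Asymptotic Best Policy Identification Guarantees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Best Policy Identification (BPI) from a single trajectory of a discounted tabular MDP with known rewards. The existing finite-confidence guarantee with the optimal leading term $T(M)\log(1/\delta)$ needs an exact solver for a non-convex problem, and its remainder depends on mixing and sharpness. We give a polynomial-time algorithm with the same leading term and a remainder $\tilde O(\sqrt{\log(1/\delta)})$ on every communicating MDP with a unique optimal policy. The algorithm also satisfies a bound in which all constants are polynomial and the leading coefficient exceeds $T(M)$ by a term of order $T(M)^{2/3}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves an exponent smaller than $2/3$.

## 1 Introduction

In BPI a learner explores an unknown Markov Decision Process (MDP) $M$ until it can name an optimal policy with error probability at most $\delta$. Al Marjani, Garivier and Proutiere [2] showed that, along a single trajectory, this takes asymptotically at least $T(M)\log(1/\delta)$ steps. They also introduced the Navigate-and-Stop (NaS) algorithm.

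Lazzaro, Russo and Pacchiano [1, Theorem 6] proved the first finite-confidence bound for NaS. It assumes aperiodicity, a known reference kernel with bounded density ratios, and a condition on the gaps. Even under linear sharpness, its remainder has order $\log^r(1/\delta)$ with $r>7/8$. Its constants involve inverse path probabilities, which can be exponential in the number of states. Each step also solves a max-min problem over a non-convex set, and [1] leaves computational efficiency open. This leads to the following question.

*How close to $T(M)\log(1/\delta)$ can a polynomial-time algorithm come at finite confidence?*

**Contributions.** Write $T=T(M)$ and $L=\lceil\log(1/\delta)\rceil$.

**1.** We give a polynomial-time algorithm with $\mathbb E[\tau]\le TL+\tilde O_M(\sqrt L)$. It needs none of the three assumptions above and no sharpness condition.

**2.** Under a weakening of the gap condition of [1], the same algorithm satisfies
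$$\mathbb E[\tau]\le\big(T+K(1+T)^{2/3}\big)L+\tilde O\big(K(1+T)\sqrt L\big).$$
Here $K$ is polynomial in the size, diameter, horizon and inverse slack of $M$. It does not depend on the smallest gap or the smallest transition probability.

**3.** We prove that the exponent $2/3$ is optimal for polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Problem Setting

**Markov Decision Processes.** Let $M=(\mathcal S,\mathcal A,P,r,\gamma)$ have $S\ge2$ states and $A\ge2$ actions. Only the kernel $P$ is unknown. Put $Z=SA$, $d=S^2A$ and $H=1/(1-\gamma)$. The row of a kernel $Q$ at $z=(s,a)$ is $Q_z$, and $\|Q-P\|=\max_z\|Q_z-P_z\|_1$. We write $\mathbf e_s$ for a point mass, $x_-=\max(-x,0)$, and $\mathrm{sp}(V)=\max V-\min V$.

Let $\mathcal M$ be the class of all communicating MDPs with these rewards and a unique optimal policy. For $M\in\mathcal M$, that policy is $\pi^\star$. The diameter $D$ is the largest, over pairs of states, of the least expected time to go from one to the other.

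**Definition 1.** An algorithm with stopping time $\tau$ and output $\hat\pi$ is *$\delta$-PC* if $\mathbb P(\tau<\infty,\hat\pi=\pi^\star)\ge1-\delta$ for every $M\in\mathcal M$. It is *polynomial-time* if, for rational $(r,\gamma)$, its computation up to step $t$ is polynomial in $S$, $A$, $t$, $L$ and the bit length of $(r,\gamma)$.

### 2.1 Sample Complexity Lower Bound

For weights $n\ge0$, let $|n|=\sum_zn_z$ and $C_n(P,Q)=\sum_zn_z\mathrm{KL}(P_z,Q_z)$, with $0\cdot\infty=0$. Let $\Omega(M)$ be the set of probability vectors $\omega$ with $\sum_{z=(s,a)}\omega_z(P_z-\mathbf e_s)=0$. Let $\mathcal B(\pi)$ be the open set of kernels under which $\pi$ is not optimal. The characteristic time is given by
$$T(M)^{-1}=\sup_{\omega\in\Omega(M)}\ \inf_{Q\in\mathcal B(\pi^\star)}C_\omega(P,Q),$$
with $T=0$ if $\mathcal B(\pi^\star)$ is empty. By Lemma 6, this agrees with the definition in [1] for the class $\mathcal M$.

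The lower bound comes from a change of measure [2, 5]. If $\bar N$ denotes the expected visit counts of a $\delta$-PC algorithm up to time $\tau\wedge t$, then
$$C_{\bar N}(P,Q)\ge\mathbb P(\tau\le t,\hat\pi=\pi^\star)\log(1/\delta)-\log2\qquad\text{for all }Q\in\mathcal B(\pi^\star).\tag{1}$$

### 2.2 Assumptions

Our first bound assumes only $M\in\mathcal M$. The second involves the *slack*
$$\chi=\min\Big\{1,\ \min_{s,\ a\ne\pi^\star(s)}\Big(1-\frac{(P_{s,a}-P_{s,\pi^\star(s)})V^\star}{\mathrm{sp}(V^\star)}\Big)\Big\},$$
with $\chi=1$ if $V^\star$ is constant.

The slack vanishes only if, at some state, a suboptimal action leads surely to the best states while the optimal action leads surely to the worst. Assumption 3 of [1] gives $P_{s,\pi^\star(s)}V^\star>\min V^\star$, so it implies $\chi>0$. If rewards depend only on the state, then $\chi=1$. The algorithm knows neither $D$ nor $\chi$.

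## 3 Certify-and-Navigate Algorithm

The algorithm runs in rounds $k=1,2,\dots$, each with fresh data. Round $k$ uses
$$m=2^kd,\quad u=(mL)^2,\quad\Lambda=4\lceil\log u\rceil,\quad\beta=S\Lambda,\quad R=Z\Lambda,\quad\ell=\lceil\sqrt L\rceil,$$
$$\sigma=5\ell\Lambda\beta,\qquad b_0=4\Lambda\beta,\qquad b_1=(1+1/\ell)(L+d\Lambda+1+2\sigma R).$$
The smoothed kernel $Q^\sharp=(1-u^{-2})Q+u^{-2}/S$ has entries at least $u^{-3}$.

### 3.1 Certifiers

Let $\pi$ be optimal for some kernel. If its reward vector $r_\pi$ is constant, then $\mathcal B(\pi)=\emptyset$ and the certifiers below accept at once. Otherwise, rescale the rewards affinely so that $\min r_\pi=0$ and $\max r_\pi=1$.

Let $V_Q$ be the value of $\pi$ under $Q$. For a *challenger* $z=(s,a)$ with $a\neq\pi(s)$, put $z'=(s,\pi(s))$ and
$$\mathrm{Adv}_z(Q)=\frac{r(z)-r(z')}{\gamma}+(Q_z-Q_{z'})V_Q.$$
Then $Q\in\mathcal B(\pi)$ if and only if $\mathrm{Adv}_z(Q)>0$ for some challenger [3].

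Fix a level $b\ge14$ and a budget $t\le u$. Each certifier has a *floor* $f$ and a set of *witnesses* $(W,e)$.

- The **local certifier** has an integer parameter $1/\epsilon\ge6S$. It uses $f=8b/\epsilon^2$ and $\bar\lambda=f/(c_0S^2H^4\epsilon)$, where $c_0$ is a large absolute constant. It is available if $f\le t\le\bar\lambda$. Its witnesses are the pairs with $W=Q^\sharp$ for some kernel $Q$ and $e\ge\bar\lambda\,\mathrm{Adv}_z(W)_-$ for some challenger $z$.
- The **global certifier** has $f=0$ and is available if $u\ge d^d$. Its witnesses are the pairs $(Q^\sharp,0)$ with $Q\in\mathcal B(\pi)$.

**Proposition 2.** *Let $\hat P$ be a kernel, $n\ge f\mathbf 1$, $|n|=t$ and $0<v\le b$. In time polynomial in $u$ and the input length, an available certifier does one of the following.*

1. *It accepts. In that case $C_n(\hat P,Q^\sharp)\ge v$ for all $Q\in\mathcal B(\pi)$.*
2. *It returns $g\in[0,\Lambda]^Z$ and $e\ge0$, in multiples of $u^{-2}$, with $\langle n-f\mathbf 1,g\rangle+e\le v+5$. In that case some witness $(W,e)$ satisfies $g_z\ge\mathrm{KL}(\hat P_z,W_z)$ for all $z$.*

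### 3.2 Algorithm

**Empirical estimates.** The routine COLLECT$(q)$ gathers $q_z$ samples of every pair $z$. While the current state has an action with unmet quota, it plays that action and records the transition. Otherwise it calls TRAVEL (Lemma 8) to reach a state with unmet quota. Transitions seen during TRAVEL are not recorded.

Let $N$ and $\hat P$ be the recorded counts and the empirical kernel of the current round. Put $w(n)=\sum_zn_z/N_z$, and choose rationals $\xi_z\in[\sqrt{2\beta/N_z},\,2\sqrt{\beta/N_z}]$.

**Sampling rule.** The routine PLAN$(b,\sigma,t_{\max})$ tries $t=1,\dots,t_{\max}$ in order. For each $t$ and each available certifier, it starts from the polytope
$$\Big\{n\ge f\mathbf 1:\ |n|=t,\ \ \Big\|\sum_{z=(s,a)}n_z(\hat P_z-\mathbf e_s)\Big\|_1\le\sum_zn_z\xi_z\Big\}.\tag{2}$$
While the polytope is non-empty, it takes the point $n$ of least Euclidean norm and sets $v=b-\sigma w(n)$. If $v\le0$ or the certifier accepts, it returns $n$. Otherwise it adds the constraint
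$$\langle n'-f\mathbf 1,g\rangle+e+\sigma w(n')\ge b+6\tag{3}$$
on the variable $n'$. If nothing is returned, PLAN fails.

**Algorithm 1.** In round $k$:

1. Run COLLECT$(m\mathbf 1)$. Fix an optimal policy $\pi$ of $\hat P$ for the whole round.
2. *(Gate.)* If PLAN$(b_0,0,m)$ fails, go to the next round.
3. For episodes $i=1,2,\dots$, until $\sum_i\alpha_i=1$:
   - Compute $n^i=$ PLAN$(b_1,\sigma,u)$ from the current data $(N^i,\hat P^i)$. If it fails, go to the next round.
   - Set $\alpha_i=\min\{1-\sum_{j<i}\alpha_j,\ 1/w(n^i)\}$ and run COLLECT$(\lceil\alpha_in^i\rceil)$.
4. *(Stopping rule.)* Let $\hat P$ be the final estimate. If $N^i_z\big\|\sqrt{\hat P^i_z}-\sqrt{\hat P_z}\big\|_2^2\le4\beta$ for all $i,z$, stop and output $\pi$. Otherwise go to the next round.

To allow finite precision, values between $4\beta$ and $5\beta$ in step 4 may be decided either way.

## 4 Non-Asymptotic Upper Bound

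### 4.1 Explicit Upper Bounds

**Theorem 3.** *Algorithm 1 is $\delta$-PC and polynomial-time. Let $\mathcal R=(1+T)\sqrt L\,\log^3(2+T+L)$. There is an absolute constant $c$ such that the following hold for all $M\in\mathcal M$ and $\delta\in(0,1)$.*

*(a) For a finite $c_M$ that does not depend on $\delta$,*
$$\mathbb E[\tau]\le TL+(SAD)^c\,\mathcal R+c_M.$$

*(b) If $\chi>0$, then with $K=(SADH/\chi)^c$,*
$$\mathbb E[\tau]\le\big(T+K(1+T)^{2/3}\big)L+K\mathcal R.$$

Part (a) keeps the leading term of [1, Theorem 6] and lowers the exponent of the remainder to $1/2$. Its constant $c_M$ can be exponentially large.

Part (b) has no such constant. For $T\ge1$ it gives
$$\frac{\mathbb E[\tau]}{TL}\le1+\tilde O\big(K(T^{-1/3}+L^{-1/2})\big)$$
uniformly over instances.

### 4.2 Optimality of the Exponent

**Theorem 4.** *Let $0\le\rho<2/3$ and $c\ge1$. Suppose a polynomial-time, possibly randomized, $\delta$-PC algorithm satisfies*
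$$\mathbb E[\tau]\le\big(T+(SD)^c(1+T)^\rho\big)L+\big(SD(1+T)\big)^cL^{1-1/c}$$
*for all $\delta$ and all $M\in\mathcal M$ with $A=2$, $\gamma=1/2$ and $\chi\ge1/2$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent in Theorem 3(b) cannot be lowered. For the same reason, $c_M$ cannot be replaced by a polynomial in $S,A,D,H,1/\chi$ and $T$.

The intuition for $2/3$ is as follows. With $FL$ samples of every pair, plausible kernels lie within about $F^{-1/2}$ of $P$. The linear and quadratic terms of the advantage can be optimized efficiently, but the cubic term cannot. That term has size $F^{-3/2}$, which falls below $1/T$ at $F\approx T^{2/3}$.

## 5 Related Work & Discussion

The closest result is [1], which builds on [2] and on Track-and-Stop [4]. Al Marjani and Proutiere [3] observed that the lower-bound problem is non-convex and replaced it by a convex relaxation, at a cost in the leading constant. Ariu et al. [7] obtain asymptotic optimality for testing one policy with a generative model, using an outer search over an $SA$-dimensional set of budgets. Kone and Jamieson [8] obtain it for episodic MDPs with Gaussian rewards, drawing alternatives by rejection sampling. Hardness is known for robust policy evaluation over general polytopes [9]. To our knowledge, earlier work gives neither a polynomial-time bound like Theorem 3 nor a matching obstruction for this problem.

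Several ingredients are borrowed. Optimistic planning for pure exploration is due to Degenne, Koolen and Ménard [6]. TRAVEL is a version of R-max [10]. The last step of the local certifier adapts the "hard case" of trust-region methods [11]. Lemma 7(ii) follows a perturbation used in [1]. The cubic form in Appendix C is Nesterov's [13] encoding of the Motzkin–Straus theorem [12].

Our guarantees concern a new algorithm rather than NaS itself, and the full tabular class rather than structured subclasses. The polynomials are large and have not been optimized.

# Appendix

## A Proof of the Non-Asymptotic Upper Bound

### A.1 Overview and Preliminaries

Correctness follows from the certificates and the final test (A.2). Navigation costs little when a plan nearly conserves flow (A.3). A near-optimal allocation survives every cut (3), so plans are short (A.4). We sum over rounds in A.5. Proposition 2 is proved in Appendix B.

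Let $\phi(p,q)=p\log(p/q)-p+q$. Then $\mathrm{KL}$ is the sum of $\phi$ over entries, and $\phi(p,q)\ge(\sqrt p-\sqrt q)^2$. In particular,
$$|q-p|\le2\sqrt{p\,\phi(p,q)}+\phi(p,q).\tag{4}$$
Put $h_n(P,P')=\sum_zn_z\|\sqrt{P_z}-\sqrt{P'_z}\|_2^2$.

**Lemma 5.** *The following hold for all kernels.*

*(i) If $Q'\ge(1-\theta)Q$ entrywise and $0\le\theta\le1/2$, then $C_n(P,Q')\le C_n(P,Q)+2\theta|n|$.*

*(ii) If $W\ge u^{-3}$ entrywise and $l>0$, then $C_n(P,W)\le(1+1/l)\big(C_n(P',W)+l\Lambda h_n(P,P')\big)$.*

*Proof.* Part (i) follows from $-\log(1-\theta)\le2\theta$.

For (ii), the squared derivative of $x\mapsto\sqrt{\phi(x^2,q)}$ is $y^2/(y-1+e^{-y})$, where $y=\log(x^2/q)$. For $y<0$ this is at most $2$. For $y>0$ it is at most $2+y$, because $(2+y)e^{-y}\ge2-y$. So the map is $\sqrt\Lambda$-Lipschitz on $[0,1]$ when $q\ge u^{-3}$. Minkowski's inequality gives $\sqrt{C_n(P,W)}\le\sqrt{C_n(P',W)}+\sqrt{\Lambda h_n(P,P')}$, and Cauchy–Schwarz finishes the proof. ∎

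**Lemma 6.** *(i) The infimum of $C_n(P,\cdot)$ over $\mathcal B(\pi^\star)$ does not change if we keep only kernels with full support and a unique optimal policy.*

*(ii) Some $\omega^\circ\in\Omega(M)$ has all entries at least $1/(Z(D+1))$. Moreover $T<\infty$, and the supremum defining $T$ is attained at some $\omega^\star$.*

*Proof.* (i) The set is open, so by Lemma 5(i) we may assume that $Q$ has full support. Its optimal value is not constant. Otherwise $\max_ar(s,a)$ would be constant, and the optimal policies would not depend on the kernel. Take an optimal policy of $Q$, and mix every row it does not use slightly with a point mass at a state of least value. That policy becomes uniquely optimal.

(ii) Consider the policy that plays $a$ at $s$ and then returns to $s$ as fast as possible. Its stationary mass on $(s,a)$ is at least $1/(D+1)$. Averaging over pairs gives $\omega^\circ$. Since $\mathcal B(\pi^\star)$ is at positive distance from $P$, this also gives $T<\infty$. The supremum is attained by upper semicontinuity. ∎

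For a challenger $z$, let $\mathrm{sl}_z(Q)=\mathrm{sp}(V_Q)-(Q_z-Q_{z'})V_Q$.

**Lemma 7.** *(i) For each kernel $P'$ and challenger $z$, there are a linear form $\mathrm{lin}$ and a bilinear form $\mu$, with $|\mu(E,E')|\le4H^3\|E\|\|E'\|$, such that every kernel $P'+E$ satisfies*
$$|\mathrm{Adv}_z(P'+E)-\mathrm{Adv}_z(P')-\mathrm{lin}(E)-\mu(E,E)|\le4H^4\|E\|^3.$$
*Also, $\mathrm{Adv}_z$ is $4H^2$-Lipschitz and $\mathrm{sl}_z$ is $6H^2$-Lipschitz.*

*(ii) For each kernel $W$ and $\theta\in[0,1]$, some kernel $W'\ge(1-\theta)W$ has $\mathrm{Adv}_z(W')\ge\mathrm{Adv}_z(W)+\theta\,\mathrm{sl}_z(W)/H$.*

*Proof.* (i) Write $Q=P'+E$ and $V=V_{P'}$. Let $X_E=\gamma(I-\gamma P'_\pi)^{-1}E_\pi$, whose norm is at most $H\|E\|$. Then $V_Q=V+X_EV_Q$. Put $y=P'_z-P'_{z'}$ and $y_E=E_z-E_{z'}$, and define
$$\mathrm{lin}(E)=y_EV+yX_EV,\qquad\mu(E,E')=y_EX_{E'}V+yX_EX_{E'}V.$$
The remainder equals $y_EX_E^2V_Q+yX_E^3V_Q$. The total change of $\mathrm{Adv}_z$ equals $y_EV_Q+yX_EV_Q$. All the bounds now follow from $0\le V,V_Q\le H$.

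(ii) With weight $\theta$, mix row $z$ with a point mass at a maximizer of $V_W$, and row $z'$ with a point mass at a minimizer. Let $g_+=\max V_W-W_zV_W$ and $g_-=W_{z'}V_W-\min V_W$, so that $g_++g_-=\mathrm{sl}_z(W)$.

We have $V_{W'}-V_W=-\gamma\theta g_-G$, where $G=(I-\gamma W'_\pi)^{-1}\mathbf e_s$ counts discounted visits to $s$. Hence $0\le G\le G(s)$ and $G(s)\ge1$. Since $\gamma\,\mathrm{Adv}_z(Q)=r(z)+\gamma Q_zV_Q-V_Q(s)$, the advantage increases by
$$\theta g_++\theta g_-\big(G(s)-\gamma W'_zG\big)\ge\theta(g_++g_-)/H.\qquad∎$$

An available local certifier has $1/\epsilon\le\sqrt f\le\sqrt u$. Lemma 7(i) therefore gives
$$\bar\lambda\,|\mathrm{Adv}_z(Q^\sharp)-\mathrm{Adv}_z(Q)|\le8H^2\bar\lambda u^{-2}\le1.\tag{5}$$

### A.2 Good Events, Correctness and Running Time

We may assume that the recorded outcomes of each pair in each round are read from an i.i.d. list. These lists are independent of each other and of the outcomes during TRAVEL. The plans of a round and its decision to stop are functions of that round's lists.

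**Number of episodes.** Every episode that does not complete step 3 has $\alpha_iw(n^i)=1$, so it at least doubles $\prod_zN_z$. During the first $R$ episodes, $N_z\le m+u+R<u^2$. Since $2^R>u^{2Z}$, a round has at most $R$ episodes.

**Good rounds.** A given table of transition counts, with row totals $N$ and empirical kernel $\hat P$, occurs with probability at most $e^{-C_N(\hat P,P)}$ [16, Theorem 11.1.4].

Call a round *good* if, for all $z$ and $1\le j<u^2$, the empirical law $\hat p$ of the first $j$ entries of list $z$ satisfies $j\,\mathrm{KL}(\hat p,P_z)\le\beta$. By a union bound, a round is bad with probability at most $Zu^{2S}e^{-\beta}\le u^{-3}$. Throughout a good round,
$$h_n(\hat P,P)\le\beta w(n),\qquad\|\hat P_z-P_z\|_1\le\sqrt{2\beta/N_z}\le\xi_z.\tag{6}$$
By the triangle inequality, a good round that reaches step 4 stops.

**Correctness.** Suppose a round stops with a wrong $\pi$, so that $P\in\mathcal B(\pi)$. Let $w_i$ be the value of $w(n^i)$ in episode $i$. The certificate gives $C_{n^i}(\hat P^i,P^\sharp)\ge b_1-\sigma w_i$. The test gives $h_{n^i}(\hat P^i,\hat P)\le5\beta w_i$. By Lemma 5(ii),
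$$C_{n^i}(\hat P,P^\sharp)\ge\frac{b_1}{1+1/\ell}-2\sigma w_i.$$
The final counts satisfy $N\ge\sum_i\alpha_in^i$, and $\sum_i\alpha_iw_i\le R$. Summing with weights $\alpha_i$ and applying Lemma 5(i) gives $C_N(\hat P,P)\ge L+d\Lambda$.

There are at most $u^{2d}$ tables, so this event has probability at most $\delta u^{-2d}$. The sum over rounds is less than $\delta$. Almost sure termination will follow from part (a).

**Running time.** Each cut (3) is violated by at least $1$ at the current point, and its normal vector has length at most $\sqrt Z(\Lambda+\sigma)$. Consecutive minimum-norm points satisfy $\|n'\|_2^2\ge\|n\|_2^2+\|n'-n\|_2^2$. So each search makes at most $t^2Z(\Lambda+\sigma)^2+1$ cuts.

Each cut costs one convex quadratic program and one certifier call. Planning starts only after $m$ steps, and $u=(mL)^2$. Together with Lemma 8, this shows that the algorithm is polynomial-time.

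### A.3 Cost of Navigation

**Lemma 8.** *There is a polynomial-time routine TRAVEL that, knowing nothing about $P$, reaches any target state in expected time at most $\bar D=O(D^3S^3A^2)$.*

*Proof.* Make attempts with horizons $h=1,2,4,\dots$, each with fresh data, and halt at the target. Within an attempt, a pair becomes *known* after $j=512h^2d$ plays, and its estimate is then frozen.

An attempt consists of $256Zj$ trials of at most $h$ steps. A trial *succeeds*, and ends, when it reaches the target or plays an unknown pair. It follows the policy that maximizes the estimated success probability, which is found by dynamic programming.

Call an estimate *accurate* if its $\ell_1$ error is at most $1/(4h)$. The mean squared $\ell_1$ error is at most $S/j$. So all estimates are accurate except with probability $1/32$.

Let $h\ge2D$. By Markov's inequality, some policy succeeds with probability at least $1/2$. Accurate estimates change success probabilities by at most $1/8$. Hence a trial begun with accurate estimates succeeds with probability at least $1/4$.

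There are at most $Zj+1$ successes, so the expected number of such trials is at most $8Zj$. The attempt therefore fails with probability at most $1/32+1/32=1/16$. Its length is $O(h^3Zd)$, a bound that grows by a factor $8$ per attempt. Summing the geometric series proves the claim. ∎

**Lemma 9.** *Let $I=\|\sum(\mathbf e_{s'}-\mathbf e_s)\|_1$, where the sum runs over the transitions $s\to s'$ recorded by COLLECT$(q)$. Then TRAVEL is called at most $\min\{|q|,S(I+1)\}$ times.*

*Proof.* Each call is followed by a recorded step, which gives the first bound.

At a call, let $X$ be the set of states whose quotas are all met. The steps recorded so far form walks that all end in $X$. So at least as many of these steps end in $X$ as start in $X$. No later recorded step starts in $X$, so at most $I$ later recorded steps end in $X$.

Every further call with the same $X$ directly follows such a step. Finally, $X$ only grows, so it takes at most $S$ values. ∎

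### A.4 Main Sequence of Inequalities

We prove (a) and (b) together. From now on, $K$ denotes a fixed power of $SAD$ in case (a) and of $SADH/\chi$ in case (b). The power may increase from line to line.

In case (a), put $T_\circ=T$ and
$$q_0=\min\Big\{P_z(j)\exp\Big(-1-\frac1{T\omega^\star_zP_z(j)}\Big):\ \omega^\star_zP_z(j)>0\Big\},$$
with $q_0=1$ if $T=0$. Choose $u_0\ge\max\{d^d,4/q_0\}$ so large that $\pi^\star$ is uniquely optimal for every kernel within $\sqrt2\,u_0^{-1/4}$ of $P$.

In case (b), put $u_0=1$ and $T_\circ=T+K(1+T)^{2/3}$, with $K$ fixed by the next proof.

**Lemma 10.** *Let $b\le b'\le3b$ and $u\ge\max\{u_0,T_\circ b'+1\}$. There are an integer $t\le T_\circ b'+1$, a certifier available at $(t,b)$, and $n^\star\in t\,\Omega(M)$ with $n^\star\ge f\mathbf 1$, such that every witness for $\pi^\star$ satisfies*
$$C_{n^\star-f\mathbf 1}(P,W)+e\ge b'-1.$$

*Proof.* **Case (a).** Use the global certifier, $t=\lfloor Tb'\rfloor+1$ and $n^\star=t\omega^\star$. If $T=0$ there are no witnesses. Otherwise it suffices to show $C_{\omega^\star}(P,W)\ge1/T-1/u$ for $W=Q^\sharp$ with $Q\in\mathcal B(\pi^\star)$.

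We may assume $C_{\omega^\star}(P,W)\le1/T$. Since $\phi(p,q)\ge p\log(p/q)-p$, every entry with $\omega^\star_zP_z(j)>0$ has $W_z(j)\ge q_0$. On these entries,
$$Q_z(j)\ge W_z(j)-u^{-2}\ge\Big(1-\frac1{4u}\Big)W_z(j).$$
Hence $1/T\le C_{\omega^\star}(P,Q)\le C_{\omega^\star}(P,W)+1/u$.

**Case (b).** Use the local certifier with $1/\epsilon=\lceil c_1S^2H^4ZD(1+T)^{1/3}/\chi\rceil$. For a large absolute constant $c_1$,
$$\epsilon\le\frac{\chi}{24H^2},\qquad\bar\lambda\ge\frac{10H(1+T)b'}{\chi},\qquad\bar\lambda\ge4Z(D+1)f.$$
Take $t=\lceil Tb'+2Z(D+1)f\rceil$ and $n^\star=Tb'\omega^\star+(t-Tb')\omega^\circ$. Then $f\le t\le\bar\lambda$ and $t\le T_\circ b'+1$. Also,
$$n^\star-f\mathbf 1\ge Tb'\omega^\star+f\mathbf 1.$$
Let $(W,e)$ be a witness, with $e\ge\bar\lambda x$ for $x=\mathrm{Adv}_z(W)_-$. There are three possibilities.

- If $\|W-P\|>\epsilon$, Pinsker's inequality gives $C_{f\mathbf 1}(P,W)\ge f\epsilon^2/2=4b\ge b'$.
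- If $x\ge\chi/(10H)$, then $e\ge b'$.
- Suppose neither holds. Since $1=\mathrm{sp}(r_{\pi^\star})\le2\,\mathrm{sp}(V_P)$, we have $\mathrm{sl}_z(P)\ge\chi/2$. Hence $\mathrm{sl}_z(W)\ge\chi/4$. For each $\theta\in(4Hx/\chi,1/2]$, Lemma 7(ii) gives $W'\in\mathcal B(\pi^\star)$ with $W'\ge(1-\theta)W$. So $T>0$, and Lemma 5(i) gives $C_{\omega^\star}(P,W)\ge1/T-8Hx/\chi$. Therefore $Tb'\,C_{\omega^\star}(P,W)\ge b'-e$. ∎

Now set $b'=(1+1/\ell)(b_1+7)=L+O(d\Lambda^3\sqrt L)$ and $t^\star=T_\circ b'+1$.

**Lemma 11.** *There is $u_1=u_0+K$ such that the following hold in every good round.*

*(i) If $m\ge\max\{u_0,\beta^2,3T_\circ b_0+1\}$, the gate passes.*

*(ii) If the gate passes and $u\ge u_1$, the round stops. Given the lists, step 3 then takes expected time at most $t^\star+K\Lambda^{3/2}\sqrt{t^\star+m+\Lambda}$.*

*Proof.* (i) Apply Lemma 10 with the levels $b_0$ and $3b_0$. Then $t\le m$, so $w(n^\star)\le1$. By (6) and Lemma 5(ii) with $l=1$, every witness for $\pi^\star$ satisfies
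$$C_{n^\star-f\mathbf 1}(\hat P,W)+e\ge\frac{3b_0-1}{2}-\Lambda\beta\ge b_0+6.\tag{7}$$

We claim that $\pi=\pi^\star$. In case (a), this follows from $\|\hat P-P\|\le\sqrt2\,m^{-1/4}$. In case (b), it is immediate if $r_{\pi^\star}$ is constant. Otherwise, suppose $\mathrm{Adv}_z(\hat P)\ge0$ for some challenger of $\pi^\star$. By (5), $(\hat P^\sharp,1)$ is then a witness. For it, the left side of (7) is at most $2$, a contradiction.

By (6), $n^\star$ lies in the polytope (2). By (7), it survives every cut. So PLAN does not fail.

(ii) Let $n$ be the plan returned at the gate, so that $|n|\le m$. By Lemma 5 and (6), every $Q\in\mathcal B(\pi)$ satisfies
$$C_{m\mathbf 1}(P,Q)\ge C_n(P,Q^\sharp)-1\ge b_0/2-\Lambda\beta-1\ge1.$$
Hence $P\notin\mathcal B(\pi)$, so $\pi=\pi^\star$. Using $\omega^\circ$, we also get $T\le Z(D+1)m$. Consequently $t^\star\le K\Lambda^3mL=K\Lambda^3\sqrt u$, which is at most $u$ once $u\ge u_1$.

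Apply Lemma 10 with the levels $b_1$ and $b'$. In every episode, (6) and Lemma 5(ii) with $l=\ell$ give
$$C_{n^\star-f\mathbf 1}(\hat P,W)+e+\sigma w(n^\star)\ge\frac{b'-1}{1+1/\ell}\ge b_1+6.$$
So $n^\star$ survives every cut, and PLAN returns $n^i$ with $|n^i|\le t^\star$. The round therefore stops, and step 3 records at most $t^\star+ZR$ transitions.

It remains to bound the travel time. Consider an episode with data $(N,\hat P)$ at its start and $(N',\hat P')$ at its end. Its quotas satisfy $q=\lceil\alpha_in^i\rceil\le N$. The vector in Lemma 9 equals
$$\sum_{z=(s,a)}q_z(\hat P_z-\mathbf e_s)+\sum_zN'_z(\hat P'_z-\hat P_z).$$
By (2), the first sum has norm at most $\sum_zN_z\xi_z+2Z$. By (6), the second has norm at most $4\sum_zN_z\xi_z$.

Hence $I=O(\sqrt{\beta Z|N|})$, where $|N|\le Zm+t^\star+ZR$. There are at most $R$ episodes, and each spends expected time at most $S(I+1)\bar D$ in TRAVEL. ∎

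### A.5 Putting Everything Together

Let $k^\star$ be the first round from which $m\ge\max\{u_1,\beta^2,3T_\circ b_0+1\}$ always holds. Its value of $m$ satisfies
$$m^\star\le O(u_0)+K(1+T)\log^2(2+T+L).$$
By Lemmas 8 and 9, given the lists, any round takes expected time at most $Ku$. Its step 1 takes at most $Km$. We split the rounds into four groups.

- Rounds with $u<u_1$ cost at most $Ku_1$ in total.
- Bad rounds cost at most $\sum_kKu\cdot u^{-3}\le K$.
- By Lemma 11, a round after $k^\star$ is reached only if its predecessor was bad. These rounds also cost at most $K$.
- In the remaining rounds, step 1 costs at most $Km^\star$ in total. At most one of them passes the gate, because that round then stops.

With $t^\star$ and $\Lambda$ evaluated at $k^\star$, we obtain
$$\mathbb E[\tau]\le t^\star+K\Lambda^{3/2}\sqrt{t^\star+m^\star+\Lambda}+Km^\star.$$
If $u_0\le\sqrt L$, then $\Lambda\le K\log(2+T+L)$, and the right side is at most $T_\circ L+K\mathcal R$. This always applies in case (b). In case (a), the remaining values $L<u_0^2$ give a bound $c_M$ that depends only on $M$. This proves Theorem 3. ∎

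## B Construction of the Certifiers

### B.1 The Local Certifier

**Coordinates.** In each row of $\hat P$, call one largest entry the *pivot*, and let $p^0_z\ge1/S$ be its value. Index the other entries by $i=(z,j)$, with $p_i=\hat P_z(j)$ and $n_i=n_z$. A vector $x=(x_i)$ defines a perturbation $E(x)$ whose pivot entries make every row sum zero. Put
$$\phi_i=\phi(p_i,p_i+x_i),\qquad\Phi(x)=\sum_i\phi_i,\qquad\mathcal D=\{x:\Phi(x)\le\epsilon^2\}.$$
Call $i$ *tiny* if $p_i<16\epsilon^2$. Let $\bar x$ be $x$ with its tiny coordinates set to zero.

Let $\Phi_z$ be the part of $\Phi$ that comes from row $z$. On $\mathcal D$, inequality (4) gives
$$\sum_j|x_{zj}|\le3\sqrt{\Phi_z},\qquad\sum_j|x_{zj}-\bar x_{zj}|\le9\epsilon\sqrt{S\Phi_z}.\tag{8}$$
Each pivot thus moves by at most half its value, so $Q_x=\hat P+E(x)$ is a kernel.

**A second-order model.** Fix a challenger, write $\mathrm{Adv}$ for its advantage, and take $\mathrm{lin}$ and $\mu$ from Lemma 7 at $\hat P$. We regard them as functions of $x$. Define
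$$\Pi(x)=\sum_z\frac{n_z(\sum_jx_{zj})^2}{2p^0_z},\qquad F_\theta(x)=\sum_i(n_i-\theta f)\phi_i+\Pi(\bar x),$$
$$G(x)=\mathrm{Adv}(\hat P)+\mathrm{lin}(x)+\mu(\bar x,\bar x).$$

Expand $\phi$ at the pivots to second order. By (8) and $n_z\le\bar\lambda$, this gives $|C_n(\hat P,Q_x)-F_0(x)|=O(S^2\bar\lambda\epsilon\Phi)$. By (8) and Lemma 7, $|\mathrm{Adv}(Q_x)-G(x)|=O(SH^4\epsilon\Phi)$. For large $c_0$ it follows that
$$|C_n(\hat P,Q_x)-F_0(x)|+\bar\lambda\,|\mathrm{Adv}(Q_x)-G(x)|\le\tfrac14f\,\Phi(x)\qquad\text{on }\mathcal D.\tag{9}$$
The error is proportional to $\Phi$, so a change of $f/4$ in the weights pays for it.

**A convex program.** On $\mathcal D$, a non-tiny coordinate has $\phi_i''\in[h_i,h_i^+]$, where
$$h_i=\frac{p_i}{(\sqrt{p_i}+\epsilon)^4}\ge\frac1{3p_i},\qquad h_i^+=\frac{p_i}{(\sqrt{p_i}-\epsilon)^4}.$$
Let $\lambda$ be the largest number in $[0,\bar\lambda]$ for which the form
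$$\mathcal Q(y)=\tfrac12\sum_i(n_i-f/4)h_iy_i^2+\Pi(y)-\lambda\mu(y,y)$$
is positive semidefinite on the non-tiny coordinates.

Then $F_{1/4}+\lambda G_-=\max\{F_{1/4},\,F_{1/4}-\lambda G\}$ is convex on the convex body $\mathcal D$. We minimize it to accuracy $1$ by the ellipsoid method [15]. The certifier accepts if the value found exceeds $v+2$ for every challenger.

**Acceptance is sound.** Suppose $\mathrm{Adv}(Q)>0$ and $C_n(\hat P,Q^\sharp)<v$. Write $Q^\sharp=Q_x$. Then $\Phi(x)\le b/f$, so $x\in\mathcal D$. By (9) and (5),
$$F_{1/4}(x)+\lambda G(x)_-\le C_n(\hat P,Q^\sharp)+\bar\lambda\,\mathrm{Adv}(Q^\sharp)_-\le v+1.$$
So the certifier does not accept.

**Finding a witness.** If it does not accept, it has found $x\in\mathcal D$ with $F_{1/4}(x)+\lambda G(x)_-\le v+2$. We construct $x'\in\mathcal D$ with
$$F_{3/4}(x')+\bar\lambda\,G(x')_-\le v+2.\tag{10}$$
If $\lambda=\bar\lambda$ or $G(x)\ge0$, take $x'=x$.

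Otherwise, choose $y\ne0$ on the non-tiny coordinates with $\mathcal Q(y)=0$. Set $y'_i=y_i\sqrt{h_i/h_i^+}$ and $Y=\sum_ih_iy_i^2$. Then $|y_i-y'_i|=4\epsilon\sqrt{h_i}\,|y_i|$. By Cauchy–Schwarz and $h_i\ge1/(3p_i)$, replacing $y$ by $y'$ changes $\Pi-\lambda\mu$ by $O(S^2H^3\bar\lambda\epsilon Y)$. This is at most $fY/8$ for large $c_0$.

Since $h_i^+y_i'^2=h_iy_i^2$, half the second derivative of $F_{3/4}-\lambda G$ in direction $y'$ is at most
$$\mathcal Q(y)-fY/4+fY/8=-fY/8$$
everywhere on $\mathcal D$. So this function is concave along $y'$.

Move from $x$ along $\pm y'$, in a direction in which the function does not increase. As long as $G\le0$,
$$\tfrac14f\Phi\le F_{3/4}-\lambda G\le v+2<2b,$$
and hence $\Phi<\epsilon^2$. The ray can leave $\mathcal D$ only where $\Phi=\epsilon^2$. It must therefore first reach a point $x'$ with $G(x')=0$, and this point satisfies (10).

By (9) and (10), $C_{n-f\mathbf 1}(\hat P,Q_{x'})+\bar\lambda\,\mathrm{Adv}(Q_{x'})_-\le v+2$. For $W=Q_{x'}^\sharp$ the same quantity is at most $v+4$, by Lemma 5(i) and (5). Rounding the row divergences and the penalty upwards gives $g$ and $e$.

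**Precision.** The number $\lambda$ is found from below by bisection, and $y$ comes from the last failed semidefiniteness test. The point $x'$ solves a quadratic equation in one variable. The margin $fY/8$, and the margin between $v+4$ and $v+5$, absorb the errors of working with polynomially many bits.

### B.2 The Global Certifier

Taylor expansion on dyadic intervals approximates $\log$ on $[u^{-3},1]$ to accuracy $u^{-2}$, with $O(\log u)$ polynomial pieces of degree $O(\log u)$. This gives piecewise polynomial functions $\tilde c_z(Q)$ within $2u^{-2}$ of $\mathrm{KL}(\hat P_z,Q^\sharp_z)$.

Consider the statement that some kernel $Q$ and vector $V$ satisfy
$$V=r_\pi+\gamma Q_\pi V,\qquad\max_z\mathrm{Adv}_z(Q)>0,\qquad\sum_zn_z\tilde c_z(Q)\le v+1.$$
With one auxiliary variable per entry, it has at most $3d$ variables and $O(d\log u)$ polynomials of degree $O(\log u)$.

By [14], a Boolean combination of sign conditions on $k$ polynomials of degree at most $q$ in $j$ variables can be tested for satisfiability in time $(kq)^{O(j)}$, times a polynomial in the input length. Here that factor is $(d\log u)^{O(d)}$. It is polynomial in $u$, because
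$$(d\log u)^d=d^{2d}\big(\log u^{1/d}\big)^d\le u^3\qquad\text{for }u\ge d^d.$$

If the statement is false, accept. Otherwise, use bisection with the same test to locate every $\tilde c_z(Q)$ within $u^{-2}$, for one common solution $Q$. Return the upper endpoints plus $2u^{-2}$ as $g$, and $e=0$. Then $\langle n,g\rangle\le v+2$. This completes the proof of Proposition 2. ∎

## C Proof of the Computational Lower Bound

We use the algorithm of Theorem 4 to compute the clique number $\mathrm{cl}$ of a graph on $k$ vertices, for large $k$. Symbols introduced below are local to this appendix.

Let $\varepsilon=k^{-12}$ and $p=k^{-2q}$, where $q$ is a large integer fixed in Step 5. The notation $O^*$ hides powers of $k$ that do not depend on $q$.

**Step 1: a cubic form.** Use $k^2$ coordinates: one for each vertex, one for each edge, and dummies for the rest. For each edge, take the four vectors with entries $\pm1/(2k)$ on that edge and its two endpoints whose signs have product $+1$. Add pairs $\pm\mathbf e_i/(2k)$ until every coordinate occurs in exactly $4k^2$ vectors.

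Let $B$ be the matrix with these $J\le4k^4$ vectors as rows. Then $B^\top B=I$, and
$$\sum_j(Bx)_j^3=3k^{-3}\sum_{e=\{v,v'\}}x_ex_vx_{v'}.$$
The Motzkin–Straus theorem [12] states that the maximum of $\sum_{\{v,v'\}}y_vy_{v'}$ over the simplex, summing over edges, is $\frac12(1-1/\mathrm{cl})$. Apply Cauchy–Schwarz in the edge coordinates, and use $\max_{0\le a\le1}a(1-a^2)=2/\sqrt{27}$. This gives
$$\kappa:=\max_{\|x\|_2=1}\sum_j(Bx)_j^3=k^{-3}\sqrt{\tfrac23(1-1/\mathrm{cl})}.$$
Different clique numbers give values of $\kappa$ at least $k^{-5}/3$ apart.

**Step 2: the MDP.** The states are the initial state $o$, two states $\top$ and $\bot$, the indices $j\le J$, and the pairs $(i,\pm)$ with $i\le k^2$. Let $\gamma=1/2$ and $\Delta=\varepsilon^4p^{3/2}/(8k)$.

| State | Action 0 leads to | Reward | Action 1 leads to | Reward |
|---|---|---|---|---|
| $o$ | each $j$ with probability $p$, otherwise $\top$ | $0$ | same as action 0 | $-\Delta/2$ |
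| $\top$ | uniform $(i,\pm)$ | $3/4$ | $o$ | $-3$ |
| $\bot$ | uniform $(i,\pm)$ | $-1/4$ | $o$ | $-3$ |
| $j$ | $(i,\pm)$ with probability $(1\pm\varepsilon^2B_{ji})/(2k^2)$ | $3/4$ | $o$ | $-3$ |
| $(i,\pm)$ | $\top$ or $\bot$, equally likely | $1/4$ | uniform $j$ | $-3$ |

The unique optimal policy always plays 0. Its value $V$ is $1$ at $\top$ and at every $j$, is $0$ at $\bot$, and is $1/2$ elsewhere. Hence $\chi=1/2$. Also $S,D=O(k^4)$.

An action with reward $-3$ has negative advantage under every kernel. Therefore
$$Q\in\mathcal B(\pi^\star)\iff(Q_{o,1}-Q_{o,0})V_Q>\Delta.$$

For a kernel $Q$, write $Q_{o,1}(j)=p(1+y_j)$ and $Q_{(i,\pm),0}(\top)=\frac12+\theta_{i\pm}$. Put $x_i=(\theta_{i+}-\theta_{i-})/(k\sqrt p)$. Finally, define $\psi(y)=y-\log(1+y)$ and
$$U=\frac2\Delta+\frac4{p\varepsilon^2}\Big(1+\frac{\varepsilon\kappa}3\Big).$$

**Step 3: $T\le U+O(k^6/p)$.** Define $w$ by $wp\varepsilon^2=1+\varepsilon\kappa/3+c_2\varepsilon^{3/2}$, with $c_2$ a large absolute constant. Let $n$ be the sum of three stationary flows:

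- mass $1/\Delta$ on $(o,0)$ and $w$ on $(o,1)$, returning to $o$ by action 1;
- mass $w$ spread evenly over the pairs $((i,\pm),0)$, returning through $\top$ and $\bot$ by action 0;
- mass $\varepsilon^2w$ spread evenly over the pairs $(j,0)$, returning by action 1.

Then $n/|n|\in\Omega(M)$ and $|n|=U+O(k^6/p)$. It suffices to show that no $Q\in\mathcal B(\pi^\star)$ has $C_n(P,Q)\le1$.

Suppose one does. Write $C_n(P,Q)=h/\Delta+\Sigma$, where $h=\mathrm{KL}(P_{o,0},Q_{o,0})\le\Delta$. Every other action-0 row has divergence $O^*(p\Sigma)$. So it moves by $O^*(\sqrt{p\Sigma})$ in $\ell_1$, and it puts mass $O^*(p\Sigma)$ outside its support under $P$.

Under $P$, action 0 never enters $o$. The identity $V_Q-V=\gamma(I-\gamma P_{\pi^\star})^{-1}(Q-P)_{\pi^\star}V_Q$ therefore gives $|V_Q-V|=O^*(\sqrt{p\Sigma})$ away from $o$, and $O^*(\sqrt p)$ at $o$. Substituting this into the Bellman equations yields
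$$V_Q(\top)-V_Q(\bot)=1+O^*(p\Sigma),$$
$$\nu_j:=V_Q(j)-V_Q(\top)=\frac{\varepsilon^2\sqrt p}{8k}(Bx)_j+O^*(p\Sigma).\tag{11}$$
The values at $o$ and at the states $(i,\pm)$ lie between $V_Q(\bot)$ and $V_Q(\top)$.

Let $\mathcal E=\sum_j\psi(y_j)+\|x\|_2^2/2$. The cost of row $(o,1)$, together with Pinsker's inequality on the rows $((i,\pm),0)$, gives $wp\,\mathcal E\le\Sigma$. In particular $\mathcal E\le\varepsilon^2$. By (11),
$$(Q_{o,1}-P_{o,1})V_Q\le p\sum_jy_j\nu_j=\Delta\varepsilon^{-2}\langle y,Bx\rangle+O^*(p^2\Sigma).$$

In row $(o,0)$, mass placed outside the support contributes its own amount to $h$. Also, (4) gives $|Q_{o,0}(j)-p|\,|\nu_j|\le\phi(p,Q_{o,0}(j))+2p\nu_j^2$. Hence
$$(P_{o,0}-Q_{o,0})V_Q\le h+O^*(p^2\Sigma).$$
Adding the last two displays and dividing by $\Delta$ gives
$$1<h/\Delta+\varepsilon^{-2}\langle y,Bx\rangle+O^*(\sqrt p)\,\Sigma.\tag{12}$$

We claim that
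$$\langle y,Bx\rangle\le\mathcal E\big(1+\varepsilon\kappa/3+O(\varepsilon^{3/2})\big).\tag{13}$$
We may assume $\langle y,Bx\rangle>\mathcal E$. Then $\|y\|_2\|x\|_2>\mathcal E=\frac12(\|y\|_2^2+\|x\|_2^2)(1+O(\varepsilon))$. This forces $\|x\|_2^2=\mathcal E(1+O(\sqrt\varepsilon))$. The convex conjugate of $\psi$ is $a\mapsto-a-\log(1-a)$, so
$$\langle y,Bx\rangle\le\mathcal E+\kappa\|x\|_2^3/3+O(\|x\|_2^4).$$
This proves (13).

For large $c_2$ and $q$, inequalities (12), (13) and $wp\,\mathcal E\le\Sigma$ give $1<h/\Delta+\Sigma=C_n(P,Q)$. This is a contradiction.

**Step 4: a matching lower bound.** Fix $t$, and let $L'$ be the right side of (1). Up to time $\tau\wedge t$, let $N_0$ and $N_1$ be the expected numbers of plays of $(o,0)$ and $(o,1)$. Let $N_2$ be the expected number of plays of action 0 at $\top$, $\bot$ and the states $j$.

The trajectory alternates between $\{o,(i,\pm)\}$ and $\{\top,\bot,j\}$. Hence
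$$\mathbb E[\tau\wedge t]\ge2(N_0+N_1+N_2)-3.$$
Each state $(i,\pm)$ receives at most $(1+\varepsilon^2)N_2/(2k^2)$ visits in expectation. We apply (1) to two alternatives.

First, mix row $(o,0)$ with $\mathbf e_\bot$ at a weight slightly above $\Delta$. In the limit, (1) gives $N_0\ge(1/\Delta-1)L'$.

Second, let the unit vector $x^\star$ attain $\kappa$, and let $\zeta=\sqrt{1+\varepsilon\kappa/3}$. Take
$$x=\varepsilon x^\star/\zeta,\qquad\theta_{i\pm}=\pm k\sqrt p\,x_i/2,\qquad y=\zeta\varepsilon Bx^\star.$$
Keep all supports and all other rows unchanged. Then (11) holds without error terms, and $(Q_{o,1}-Q_{o,0})V_Q=\Delta$. Any slight enlargement of $y$ gives a kernel in $\mathcal B(\pi^\star)$, so (1) applies in the limit.

Both $\sum_j\psi(y_j)$ and $\|x\|_2^2/2$ equal $\frac12\varepsilon^2(1-\varepsilon\kappa/3+O(\varepsilon^2))$. Therefore, for large $q$,
$$(N_1+N_2)\,\frac{p\varepsilon^2}2\Big(1-\frac{\varepsilon\kappa}3+O(\varepsilon^2)\Big)\ge L'.$$
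Combining the two alternatives gives
$$\mathbb E[\tau\wedge t]\ge\big(U-O(1/p)\big)L'-3.\tag{14}$$

**Step 5: the reduction.** By Step 3, $T=O^*(p^{-3/2})$. Since $\rho<2/3$, we can fix $q$ so that $(SD)^c(1+T)^\rho\le1/p$. Next choose $\delta$ so that $L$ is polynomial in $k$, $L\ge1/\Delta$, and $(SD(1+T))^c\le L^{1/c}$.

The assumed bound now gives
$$\mathbb E[\tau]\le\big(U+O(k^6/p)\big)L\le4L/\Delta.$$
For $t=\lceil4L/\Delta^2\rceil$, Markov's inequality gives $\mathbb P(\tau>t)\le\Delta$. Hence $L'\ge(1-4\Delta)L$. Together with (14), this yields
$$\mathbb E[\tau\wedge t]/L=U\pm O(k^6/p).$$

Different clique numbers give values of $U$ at least $\frac49k^7/p$ apart. The MDP has a rational description of polynomial size, and $t$ is polynomial in $k$. By Hoeffding's inequality, polynomially many simulations of the first $t$ steps estimate $\mathbb E[\tau\wedge t]/L$ within $1$, with probability at least $2/3$. This determines the clique number in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
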